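\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Practical Stability for Off-Policy Single Critic Control With Small Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main stability theorem of Li, Liu, Zhou, Buss and Liu on off-policy single critic learning with saturated inputs. The setting is their auxiliary system with a full rank experience buffer, on a compact region where the Hamilton-Jacobi-Bellman (HJB) equation has a continuously differentiable, positive definite solution. Under the residual bound that their analysis uses, the weight error and the state obey two uncoupled linear differential inequalities. For all learning gains, these give uniform ultimate bounds on the solutions that remain in the region. If the residual bound vanishes as the network grows, as they assert, then solutions that start in a suitable sublevel set do remain there, and large networks practically stabilize the system. A second short argument does without the residual bound. It needs a lower bound on the replay gain, and its ultimate bound depends on the stored data. A scalar example shows that some hypothesis on the residuals is indispensable, and that convergence to the origin cannot be concluded.
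\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} dynamic programming (ADP) builds a feedback law from a neural network (NN) approximation of the value function, and tunes the NN while the system runs. Li \emph{et al.} \cite{li} developed such a scheme for systems with disturbances, input saturation and state constraints. It combines the pseudo controls of \cite{lin}, the input penalty of \cite{abu}, and a single critic trained on replayed data. Their main result \cite[Theorem 3]{li} states that, for a sufficiently large NN, the learned policies stabilize an auxiliary system and the weight error is uniformly ultimately bounded (UUB). The proof is a long computation, and it is hard to see from it which hypothesis is responsible for which conclusion. This motivates a more direct argument.

\subsection{Prior and related works}
\emph{Joint Lyapunov analysis:}
Following the pattern of \cite{vam}, the proof in \cite{li} differentiates the sum of the optimal value function and a quadratic form in the weight error. It treats the input penalty by a substitution and the integral mean value theorem, expands $\tanh$ in a Taylor series, imports a bound on the remainder, and absorbs the resulting terms through a gain condition. The final inequality contains a constant of at least $12m\beta^2$, for $m$ inputs with saturation level $\beta$. Thus the stability obtained is ultimate boundedness, with a bound that does not vanish as the NN grows. A joint analysis of a normalized actor-critic scheme is given in \cite{kam}. It retains the quadratic dependence of the Bellman error on the policy weights, and its gain conditions depend on the initial state.

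\emph{Separate analysis of the critic:}
The rank condition on stored data comes from concurrent learning \cite{chow}, and completing the square in a gradient law is standard in adaptive control \cite{ioa}. For a different update law, Vu and Doan \cite{vu} first bound the critic error and then pass it through the saturated policy to the state. They assume that the trajectory stays in the operating region.

\emph{Residuals as certificates:}
A fixed approximate value function with a small Bellman residual decreases along its own closed loop. See \cite{junge} for discrete time and \cite{liu} for continuous time. Jones and Peet \cite{jones} bound the HJB residual by the gradient error, by testing each of two Hamiltonians at the minimizer of the other. We use both ideas.

\subsection{Contribution}
Besides its numbered assumptions, the proof in \cite{li} uses a bound on a Bellman residual and a lower bound on the replay gain. We show that one hypothesis of either kind is enough for ultimate bounds in the operating region.

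First, Theorem \ref{thm:main} proves the theorem of \cite{li} from the residual properties used there, with no gain condition. The regressor is the time derivative of the activation vector. Hence the regression equation is already a Lyapunov inequality for the \emph{ideal} NN, and the learned and optimal policies need never be compared.

Second, the residual bound is a strong hypothesis, and Theorem \ref{thm:free} shows that a short proof does not depend on it. Under a gain condition, one cancellation controls the unbounded terms caused by the pseudo control. We have not seen this cancellation in the works above.

Third, an example shows that the numbered assumptions of \cite{li} alone do not imply stabilization, and that its residual properties do not imply convergence to the origin. No lemma or theorem of \cite{li} is used in our proofs.

Section \ref{sec:problem} fixes the control problem, and Section \ref{sec:main} contains the two theorems. The example is in Section \ref{sec:example}, followed by conclusions in Section \ref{sec:end}.

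\emph{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\lambda_{\min}(\cdot)$ is the least eigenvalue. Gradients of scalar functions are columns, and $\nabla\Phi$ is the Jacobian of a vector function $\Phi$. The function $\tanh$ acts entrywise. The interior and boundary of $\Omega$ are $\operatorname{Int}\Omega$ and $\partial\Omega$.

\section{Problem formulation}\label{sec:problem}
\subsection{Auxiliary system and cost function}
The auxiliary system of \cite{li} is
\begin{equation}\label{sys}
\dot x=F(x,u,v):=f(x)+g(x)u+h(x)v,
\end{equation}
with state $x\in\mathbb R^n$, input $u\in[-\beta,\beta]^m$, unconstrained pseudo control $v$, and $f(0)=0$. The cost is the integral over $[0,\infty)$ of
\begin{align*}
r(x,u,v)&=\ell(x)+\mathcal W(u)+\rho\|v\|^2,\\
\mathcal W(u)&=2\beta\sum_{j=1}^m R_j\int_0^{u_j}\tanh^{-1}(\vartheta/\beta)\,d\vartheta,
\end{align*}
where $\rho>0$ and $R=\operatorname{diag}(R_1,\dots,R_m)$ is positive definite. The function $\mathcal W$ is convex and nonnegative, so $r\ge\ell$.

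In \cite{li}, $\ell=\mathcal L+l_M^2+\rho d_M^2$. Here $l_M$ and $d_M$ are disturbance bounds that vanish at the origin, and $\mathcal L$ is a positive definite form $x^\top Qx$ plus nonnegative barrier terms for the state constraints. Our theorems use only that $\ell$ is continuous and positive definite.

\subsection{HJB equation}
For $p\in\mathbb R^n$, the function $r+p^\top F$ is convex in $(u,v)$. Setting its gradient to zero gives the minimizer
\begin{equation}\label{greedy}
u_p=-\beta\tanh\Big(\frac{R^{-1}g^\top p}{2\beta}\Big),\qquad
v_p=-\frac{h^\top p}{2\rho}.
\end{equation}
Let $V^*$ be the optimal value function. The optimal policies $\mu^*,\nu^*$ are given by \eqref{greedy} with $p=\nabla V^*$, and the HJB equation is
\begin{equation}\label{hjb}
r(x,\mu^*,\nu^*)+\nabla V^{*\top}F(x,\mu^*,\nu^*)=0.
\end{equation}

\begin{assumption}\label{as:sys}
The set $\Omega$ is a compact neighbourhood of the origin on which the state constraints hold. On $\Omega$, the functions $f,g,h,\ell$ are continuous, $\|g\|\le g_M$ and $\|h\|\le h_M$ with $g_M,h_M>0$, and $V^*$ is a $C^1$ positive definite solution of \eqref{hjb}.
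\end{assumption}

The restriction to such a region is implicit in \cite{li}. There $f$ is Lipschitz and $g,h,\nabla V^*$ are bounded, so \eqref{hjb} gives $\ell(x)\le C(1+\|x\|)$ for some $C$. This can hold only on a bounded set that stays away from the constraint boundary.

Let $V_\Omega=\min_{\partial\Omega}V^*>0$, and fix an arbitrary tolerance $a\in(0,V_\Omega)$. Let $\alpha>0$ be the minimum of $\ell/V^*$ on the compact set $\{x\in\Omega:V^*(x)\ge a\}$. Since $\ell\ge0$,
\begin{equation}\label{alpha}
\ell\ge\alpha(V^*-a)\quad\text{on }\Omega,
\end{equation}
and the same holds with any smaller positive $\alpha$. The number $\alpha$ does not depend on the learning scheme.

\begin{remark}
The link with the disturbed plant, \cite[Theorem 1]{li}, is not needed below, but its decrease inequality also has a short derivation. That plant is $\dot x=f+g(\mu^*+w)+hd$, with $\|w\|\le l_M$ and $\|d\|\le d_M$. By \eqref{greedy}, \eqref{hjb}, Young's inequality and $\mathcal W\ge0$,
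\begin{align*}
\dot V^*&=-r(x,\mu^*,\nu^*)+\nabla V^{*\top}gw-2\rho\nu^{*\top}(d-\nu^*)\\
&\le-\mathcal L+2\rho\|\nu^*\|^2+\tfrac14\|g^\top\nabla V^*\|^2 .
\end{align*}
The last term is at most the quantity $\epsilon_s$ of \cite[Appendix A]{li}.
\end{remark}

\section{Stability of the approximate solutions}\label{sec:main}
\subsection{Value function approximation}
For a $C^1$ activation vector $\Phi:\Omega\to\mathbb R^N$ and an ideal weight $W^*\in\mathbb R^N$, write
\begin{equation*}
V^*=U+\epsilon,\qquad U:=W^{*\top}\Phi .
\end{equation*}

\begin{assumption}\label{as:nn}
On $\Omega$, $|\epsilon|\le b_\epsilon$, $\|\nabla\epsilon\|\le b_{\epsilon x}$ and $\|\nabla\Phi\|\le b_{\Phi x}$. The bounds $b_\epsilon$ and $b_{\epsilon x}$ tend to zero as $N\to\infty$.
\end{assumption}

Let $\hat W$ be the estimated weight and $\tilde W=\hat W-W^*$ its error. The applied policies are
\begin{equation}\label{policy}
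(\hat u,\hat v)=(u_p,v_p)\quad\text{with }p=\nabla\Phi^\top\hat W .
\end{equation}

\subsection{Off-policy weight update law}
A sample $(x,u,v)$ has regressor $Y=\nabla\Phi(x)F(x,u,v)$ and utility $\Theta=r(x,u,v)$. Its residual and its prediction error are defined by
\begin{equation}\label{res}
\epsilon_h=\Theta+W^{*\top}Y,\qquad \tilde\Theta=\Theta+\hat W^\top Y .
\end{equation}
Thus $\tilde\Theta=z+\epsilon_h$, where $z:=\tilde W^\top Y$. From now on these symbols refer to the current sample $(x,\hat u,\hat v)$. For the $P$ stored samples we write $Y_l$, $\epsilon_l$, $\tilde\Theta_l$ and $z_l$. The update law of \cite{li} is
\begin{equation}\label{law}
\dot{\hat W}=-\Gamma\Big(k_cY\tilde\Theta+k_e\sum_{l=1}^PY_l\tilde\Theta_l\Big),
\end{equation}
with $k_c,k_e>0$ and $\Gamma$ symmetric positive definite.

\begin{assumption}\label{as:rank}
The vectors $Y_1,\dots,Y_P$ span $\mathbb R^N$. Equivalently, $\sigma:=\lambda_{\min}(\sum_lY_lY_l^\top)>0$.
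\end{assumption}

Set
\begin{equation*}
E=\tilde W^\top\Gamma^{-1}\tilde W,\qquad \lambda=k_e\sigma,\qquad \gamma=\lambda\,\lambda_{\min}(\Gamma),
\end{equation*}
so that $\lambda\|\tilde W\|^2\ge\gamma E$. Every sample satisfies
\begin{equation}\label{square}
-2z\tilde\Theta=\epsilon_h^2-z^2-\tilde\Theta^2 .
\end{equation}
By \eqref{law}, $\dot E=-2k_cz\tilde\Theta-2k_e\sum_lz_l\tilde\Theta_l$. Applying \eqref{square} to the stored samples gives
\begin{equation}\label{dE}
\dot E\le-\lambda\|\tilde W\|^2+k_e\sum_l\epsilon_l^2-2k_cz\tilde\Theta .
\end{equation}

By a \emph{solution} we mean a maximal solution of \eqref{sys}, \eqref{policy}, \eqref{law} in $\operatorname{Int}\Omega\times\mathbb R^N$, defined on $[0,T)$. The vector field is continuous, so solutions exist, and one that stays in a compact subset of this domain is global. Therefore
\begin{equation}\label{global}
\sup_{t<T}V^*(x(t))<V_\Omega,\quad \sup_{t<T}E(t)<\infty\ \Longrightarrow\ T=\infty .
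\end{equation}
Solutions obey the state constraints because $x\in\Omega$, and the input constraints by \eqref{greedy}.

\subsection{Stability under the residual bound}
The analysis in \cite{li} rests on the following property.

\begin{assumption}\label{as:res}
There is a constant $b$ such that $|\epsilon_l|\le b$ for all $l$, and $|\epsilon_h|\le b$ along the solutions considered.
\end{assumption}

This bound is asserted after \cite[Eq. (17)]{li} and enters the proofs of Theorems 2 and 3 there. After Theorem 2 it is further asserted that the residual vanishes as $N\to\infty$. We list both as hypotheses, because the justification in \cite{li} uses the formula $\epsilon_h=-\nabla\epsilon^\top F$, which is valid only for the optimal inputs. With them, \cite[Theorem 3]{li} takes the following quantitative form.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:sys}--\ref{as:res} hold, with any gains $k_c,k_e,\Gamma$.

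(1) For every $N$ and all $t\in[0,T)$,
\begin{align}
E(t)&\le e^{-\gamma t}E(0)+(k_c+Pk_e)b^2/\gamma,\label{boundE}\\
V^*(x(t))&\le e^{-\alpha t}V^*(x(0))+a+2b_\epsilon+b/\alpha.\label{boundV}
\end{align}

(2) Suppose that $b\to0$ as $N\to\infty$. For all sufficiently large $N$, each solution with $V^*(x(0))+2a<V_\Omega$ exists and stays in $\Omega$ for all $t\ge0$, and
\begin{equation}\label{practical}
V^*(x(t))\le e^{-\alpha t}V^*(x(0))+2a .
\end{equation}
Along these solutions $\tilde W$ is UUB.
\end{theorem}

\begin{proof}
By \eqref{square}, $-2z\tilde\Theta\le b^2$. Hence \eqref{dE} gives
\begin{equation*}
\dot E\le-\gamma E+(k_c+Pk_e)b^2,
\end{equation*}
which integrates to \eqref{boundE}.

Along a solution, $Y=\frac{d}{dt}\Phi(x)$. Hence \eqref{res}, \eqref{alpha} and $|U-V^*|\le b_\epsilon$ give
\begin{equation*}
\dot U=W^{*\top}Y=-\Theta+\epsilon_h\le-\alpha(U-a-b_\epsilon)+b .
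\end{equation*}
Integrating, and using $U(x(0))-b_\epsilon\le V^*(x(0))$, we obtain
\begin{equation*}
U(x(t))-a-b_\epsilon-b/\alpha\le e^{-\alpha t}V^*(x(0)).
\end{equation*}
Since $V^*\le U+b_\epsilon$, this proves \eqref{boundV}.

For (2), take $N$ so large that $2b_\epsilon+b/\alpha\le a$. This is possible because $\alpha$ is independent of $N$. Then \eqref{boundV} implies \eqref{practical}, and \eqref{global} gives $T=\infty$. So \eqref{boundE} holds for all $t\ge0$.
\end{proof}

Part (1) is the ultimate boundedness that the proof in \cite{li} delivers, now without its condition $\lambda>6\|R^{-1}\|^2g_M^2b_{\Phi x}^2$. Part (2) is \emph{practical stabilization}: the set $\{x\in\Omega:V^*(x)\le2a\}$ shrinks to the origin as $a\to0$. It also proves that the state stays where the assumed bounds are valid. No uniformity in $N$ of $\sigma$ or $b_{\Phi x}$ is required.

\subsection{Stability without the residual bound}
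The current residual contains the term $\rho\|\hat v\|^2$, which is quadratic in $\hat W$. Assumption \ref{as:res} is therefore a real restriction on the trajectory, and we now remove it. Define
\begin{align*}
\kappa&=\frac{g_M^2}{2\min_jR_j}+\frac{h_M^2}{4\rho},\qquad K=3M+\kappa b_{\epsilon x},\\
M&=\max\{\|F(x,u,\nu^*(x))\|:x\in\Omega,\ u\in[-\beta,\beta]^m\}.
\end{align*}

\begin{theorem}\label{thm:free}
Let Assumptions \ref{as:sys}--\ref{as:rank} hold, and let
\begin{equation}\label{gain}
\lambda\ge4k_cK^2b_{\Phi x}^2 .
\end{equation}
Put $c=8\kappa b_{\Phi x}^2/\lambda$, $J=V^*+cE$, $\bar\alpha=\min\{\alpha,\gamma/4\}$ and
\begin{equation*}
\iota=6\kappa b_{\epsilon x}^2+\frac{8\kappa b_{\Phi x}^2}{\sigma}\sum_l\epsilon_l^2 .
\end{equation*}
Then every solution satisfies, on $[0,T)$,
\begin{align}
\dot J&\le-\ell(x)-\tfrac14c\lambda\|\tilde W\|^2+\iota,\label{dJ}\\
J(t)&\le e^{-\bar\alpha t}J(0)+a+\iota/\bar\alpha.\label{boundJ}
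\end{align}
The solutions with $J(0)+a+\iota/\bar\alpha<V_\Omega$ exist and stay in $\Omega$ for all $t\ge0$, and along them $x$ and $\tilde W$ are UUB.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Condition \eqref{gain} is not the gain condition of \cite{li}, but both hold once $k_e$ is large. As $k_e\to\infty$, we have $c\to0$ and eventually $\bar\alpha=\alpha$, while $\iota$ is unchanged. Suppose that the NN and the stored data are accurate enough that $\iota\le\alpha a$. Then, for any initial state with $V^*(x(0))+2a<V_\Omega$ and any initial weight, a large $k_e$ gives $\limsup_{t\to\infty}V^*(x(t))\le2a$. If $\iota=0$, then \eqref{dJ} shows that $(x,\tilde W)=(0,0)$ is asymptotically stable.

\begin{remark}
Both proofs allow the buffer to be replaced at isolated times, provided that $\sigma$ is read as a uniform positive lower bound and $\sum_l\epsilon_l^2$ as a uniform upper bound. Averaging the stored terms in \eqref{law} only replaces $k_e$ by $k_e/P$.
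\end{remark}

\section{An analytical example}\label{sec:example}
This section shows why Theorem \ref{thm:main} needs a residual hypothesis, and why it concludes practical stability only.

\subsection{A spurious equilibrium}
Take $\dot x=u$ on $\Omega=[-1,1]$, with $h=0$, $\beta=R=\rho=1$ and $\ell(x)=2\log\cosh x$. Since $\min_u\{\mathcal W(u)+pu\}=-2\log\cosh(p/2)$, we have $V^*=x^2$ and $\mu^*=-\tanh x$.

On $\Omega$, $\frac56x^2\le\ell\le x^2$. So $\ell$ has the form used in \cite{li}: take no disturbance, $d_M=0$, $Q=\frac12$, and the barrier $\log(9/(9-x^2))\le x^2/8$, whose weight there is at most one. Then let $l_M^2$ be the remainder.

Let $N\ge3$ and $\Phi=[x^2,\dots,x^{N+1}]^\top$, so that $\epsilon\equiv0$. Fix $\tau\in(0,\frac13]$ and store $N$ samples at points $\tau\le x_1<\dots<x_N\le2\tau$, with $v_l=0$ and
\begin{equation*}
u_1=-\eta,\qquad u_l=\mu^*(x_l)\quad(l\ge2),
\end{equation*}
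where $0<\eta<\tanh x_1$. These are values of a single admissible policy, for instance an odd piecewise linear one that is negative on $(0,1]$. Assumption \ref{as:rank} holds by the Vandermonde determinant. Hence exactly one weight $\bar W$ makes every $\tilde\Theta_l$ vanish.

The polynomial $\pi=\nabla\Phi^\top\bar W$ has degree at most $N$ and agrees with $2x$ at $0,x_2,\dots,x_N$. Thus, for some $A$,
\begin{equation*}
\pi(x)=2x+Ax\prod_{l=2}^N\frac{x-x_l}{x_1-x_l}.
\end{equation*}
From $\tilde\Theta_1=0$ we get $\pi(x_1)\ge\ell(x_1)/\eta$, so $A\to\infty$ as $\eta\to0$. The product is negative on $(x_2,x_3)$, while $\pi(x_2)>0$. For small $\eta$, therefore, $\pi$ has a zero $\bar x\in(x_2,x_3)$.

At $(\bar x,\bar W)$ we have $\hat u=0$, $Y=0$ and $\tilde\Theta_l=0$ for all $l$. This point is an equilibrium of the closed loop for all gains, and $\tau<\bar x<2\tau$.

\subsection{Consequences}
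First keep $\tau$ fixed. The numbered assumptions of \cite{li} hold and the approximation is exact. Yet, for every $N\ge3$ and all gains, one solution stays in $(\tau,2\tau)$ forever. So practical stabilization does not follow from those assumptions alone.

Next take $\tau=1/N$. The stored residuals are $\epsilon_l=0$ for $l\ge2$ and
\begin{equation*}
\epsilon_1=\ell(x_1)+\mathcal W(-\eta)-2x_1\eta\in[0,\ell(x_1)].
\end{equation*}
At the equilibrium, $\epsilon_h=\ell(\bar x)$. Assumption \ref{as:res} thus holds along this solution with $b=4/N^2\to0$, although $x$ does not tend to zero. So the additive term in \eqref{practical} cannot be dropped.

\section{Conclusion}\label{sec:end}
Under the residual properties used in \cite{li}, its main theorem follows from one completed square and the identity $\frac{d}{dt}W^{*\top}\Phi=-\Theta+\epsilon_h$, with no gain condition. Without those properties, a large replay gain still gives ultimate bounds in the operating region, expressed through the approximation error and the stored residuals. The example shows that a full rank buffer alone does not guarantee stabilization.

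\appendix[Proof of Theorem \ref{thm:free}]
\begin{proof}
Introduce the gradient error
\begin{equation*}
\xi=\nabla\Phi^\top\hat W-\nabla V^*=\nabla\Phi^\top\tilde W-\nabla\epsilon .
\end{equation*}
Both $\|\xi\|$ and $b_{\epsilon x}$ are at most $\chi:=b_{\Phi x}\|\tilde W\|+b_{\epsilon x}$.

\emph{(i) The state.} Subtracting \eqref{hjb} and using $h^\top\nabla V^*=-2\rho\nu^*$ gives
\begin{equation}\label{gap}
\Theta+\dot V^*=D+s,
\end{equation}
where
\begin{align*}
D&=\mathcal W(\hat u)-\mathcal W(\mu^*)+\nabla V^{*\top}g(\hat u-\mu^*),\\
s&=\rho\|\hat v-\nu^*\|^2=\|h^\top\xi\|^2/(4\rho).
\end{align*}
The inputs $\mu^*$ and $\hat u$ minimize $\mathcal W(u)+p^\top gu$ for $p=\nabla V^*$ and $p=\nabla V^*+\xi$, respectively. Testing each against the other yields
\begin{equation}\label{D}
0\le D\le\xi^\top g(\mu^*-\hat u)\le2M\|\xi\| .
\end{equation}
As $\tanh$ is $1$-Lipschitz, $\|\mu^*-\hat u\|\le g_M\|\xi\|/(2\min_jR_j)$. So the middle inequality of \eqref{D} gives $D+s\le\kappa\|\xi\|^2$, and
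\begin{equation}\label{dV}
\dot V^*\le-\ell+\kappa\chi^2 .
\end{equation}

\emph{(ii) The current sample.} Let $G=F(x,\hat u,\nu^*)$, so that $\|G\|\le M$ and $\dot x=G-hh^\top\xi/(2\rho)$. Then $\xi^\top\dot x=\xi^\top G-2s$ and $\|\dot x\|\le M+2\kappa\|\xi\|$. With \eqref{gap},
\begin{align*}
\tilde\Theta&=\Theta+(\nabla V^*+\xi)^\top\dot x=D+\xi^\top G-s,\\
z&=(\xi+\nabla\epsilon)^\top\dot x=\xi^\top G-2s+\nabla\epsilon^\top\dot x .
\end{align*}
The quadratic term $s$ cancels in $2\tilde\Theta-z$. By \eqref{D},
\begin{align*}
|2\tilde\Theta-z|&=|2D+\xi^\top G-\nabla\epsilon^\top\dot x|\\
&\le5M\|\xi\|+b_{\epsilon x}(M+2\kappa\|\xi\|)\le2K\chi .
\end{align*}
Since $(2\tilde\Theta+z)^2\ge0$, it follows that
\begin{equation}\label{current}
-2z\tilde\Theta\le\tfrac14(2\tilde\Theta-z)^2\le K^2\chi^2 .
\end{equation}

\emph{(iii) The sum.} Condition \eqref{gain} says that $ck_cK^2\le2\kappa$. Hence \eqref{dE}, \eqref{dV} and \eqref{current} give
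\begin{equation*}
\dot J\le-\ell+3\kappa\chi^2-c\lambda\|\tilde W\|^2+ck_e\sum_l\epsilon_l^2 .
\end{equation*}
As $3\kappa\chi^2\le\frac34c\lambda\|\tilde W\|^2+6\kappa b_{\epsilon x}^2$, this proves \eqref{dJ}. By \eqref{alpha} and $\lambda\|\tilde W\|^2\ge\gamma E$, we get $\dot J\le-\bar\alpha(J-a)+\iota$, which integrates to \eqref{boundJ}. The last assertion follows from \eqref{boundJ} and \eqref{global}, because $V^*\le J$ and $cE\le J$.
\end{proof}

\end{document}
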